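\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RL}{\mathsf{RL}^2}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\FV}{\mathsf{FV}}
\newcommand{\NEXP}{\mathrm{NEXPTIME}}
\newcommand{\card}[1]{\mathsf{card}^{\geq #1}\,}
\newcommand{\ex}[2]{\exists^{\geq #1}#2.\,}
\newcommand{\sw}{{\sim}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}

\title{On the Equivalence of Two-Variable Role Logic\\
and Two-Variable Logic with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a short proof of the theorem of Kuncak and Rinard that the
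fragment $\RL$ of role logic is exactly as expressive as $C^2$, the
two-variable logic with counting over unary and binary predicates. The proof
consists of one structural translation in each direction, and uses no
intermediate logic and no normal form. Both translations run in linear time,
keep the vocabulary, and apply to formulas with two free variables. Known
results on $C^2$ then show that satisfiability and finite satisfiability for
$\RL$ are $\NEXP$-complete.

We also derive the results on the two auxiliary logics of the original proof.
Both have $\NEXP$-complete satisfiability problems. The logic $D^2$ is as
expressive as $C^2$. The logic $I^2$ expresses the $C^2$ formulas with at most
one free variable, but not all those with two.
\end{abstract}

\section{Introduction}

\paragraph{Role logic.}
Kuncak and Rinard \cite{KR} introduced role logic as a notation for properties
of heaps, databases, and other relational structures. Its fragment $\RL$ has
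no variables: predicates take their arguments from an implicit pair of
objects. The main theorem of \cite{KR} states that $\RL$ has the expressive
power of two-variable logic with counting, $C^2$. It follows that $\RL$ is
decidable, which is the basis of the program analysis in that paper.

\paragraph{The original proof.}
The proof in \cite[Section 4]{KR} is a cycle of four translations,
\[
  D^2 \to C^2 \to I^2 \to \RL \to D^2,
\]
through two auxiliary logics. Two of its steps take real work. The step from
$D^2$ to $C^2$ rests on a lemma about renaming and variable capture in lambda
terms. The step from $C^2$ to $I^2$ first makes the quantified variables
alternate, by expanding quantifier bodies into disjoint cubes and distributing
each counting threshold among the cubes. This can enlarge the formula
exponentially. The polynomial variant of the step adds new predicates and
preserves only satisfiability.

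\paragraph{A direct proof.}
The need for alternation comes from reading the implicit pair as the top of a
stack of de Bruijn indices, so that the position of a variable depends on
where it was bound. We instead keep $x$ in the first position and $y$ in the
second throughout the translation into $\RL$. This is possible because the
operator $\sw$, which swaps the two positions, applies to every $\RL$ formula,
quantified or not. The two quantifiers of $C^2$ are then the two ways of
composing $\sw$ with the counting operator of $\RL$:
\[
  \exists^{\geq k}y \ \text{ is }\ \sw\,\card{k},
  \qquad\qquad
  \exists^{\geq k}x \ \text{ is }\ \card{k}\sw .
\]
In the opposite direction, only the operator that copies one position into the
other can cause variable capture, and we express it by an equality. Both
devices are classical in algebraic logic (Section~\ref{sec:related}). Our
observation is that they suffice for the whole theorem.

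\paragraph{Contributions.}
\begin{enumerate}
\item We prove the equivalence of $\RL$ and $C^2$ by two short inductions
  (Section~\ref{sec:equiv}). The translations are linear and add no
  predicates. As in \cite{KR}, decidability and complexity are then inherited
  from $C^2$; the equivalence itself uses no cited result.
\item We recover the statements of \cite{KR} about $D^2$ and $I^2$
  (Section~\ref{sec:aux}), which the main proof no longer needs. For the
  expressive power of $I^2$ we assume at most one free variable, and we show
  that the statement is false without this assumption.
\end{enumerate}

\section{Example}

Consider the $C^2$ formula
\[
  \ex{5}{y}\bigl(f(x,y)\land(A(y)\lor\ex{1}{y}g(x,y))\bigr).
\]
It binds $y$ twice in a row. To make the variables alternate, the
equivalence-preserving translation of \cite{KR} splits the body into three
cubes and forms a disjunction over the $21$ ways of writing $5$ as an ordered
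sum of three nonnegative integers. Our translation rewrites each symbol where
it stands:
\[
  \sw\card{5}\bigl(f\land(A\lor\sw\card{1}g)\bigr).
\]
Applying our converse translation to this formula returns the one we started
from.

\section{The Logics $\RL$ and $C^2$}

A vocabulary consists of unary predicates $A$ and binary predicates $f$.
Structures are nonempty and may be infinite. Thresholds $k$ are nonnegative
integers. We let $r$ range over the binary predicates and the symbol $\EQ$,
which every structure interprets as equality.

\begin{figure}[ht]
\[
  F ::= A \mid r \mid F_1\land F_2 \mid \lnot F \mid \sw F \mid F'
        \mid \card{k}F
\]
\[
\begin{array}{rcl}
  \sem{A}(a,b) & \iff & b\in A^M\\[2pt]
  \sem{r}(a,b) & \iff & (a,b)\in r^M\\[2pt]
  \sem{F_1\land F_2}(a,b) & \iff &
     \sem{F_1}(a,b)\text{ and }\sem{F_2}(a,b)\\[2pt]
  \sem{\lnot F}(a,b) & \iff & \text{not }\sem{F}(a,b)\\[2pt]
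  \sem{\sw F}(a,b) & \iff & \sem{F}(b,a)\\[2pt]
  \sem{F'}(a,b) & \iff & \sem{F}(a,a)\\[2pt]
  \sem{\card{k}F}(a,b) & \iff & |\{c \mid \sem{F}(b,c)\}|\geq k
\end{array}
\]
\caption{Syntax of $\RL$, and Semantics in a Structure $M$}
\label{fig:rl}
\end{figure}

Figure~\ref{fig:rl} defines $\RL$. This is the definition of
\cite[Section 4.1]{KR}, with the environment $e$ written as the pair
$(a,b)=(e\,2,e\,1)$.

The formulas of $C^2$ are
\[
  \varphi ::= A(u) \mid r(u,v) \mid \varphi_1\land\varphi_2 \mid
  \lnot\varphi \mid \ex{k}{u}\varphi
  \qquad (u,v\in\{x,y\}),
\]
where $\ex{k}{u}\varphi$ says that $\varphi$ holds for at least $k$ values of
$u$. We write $u=v$ for $\EQ(u,v)$, and $\sem{\varphi}(a,b)$ for the truth
value of $\varphi$ under $x\mapsto a$, $y\mapsto b$. In both logics, $\lor$
and $\Leftrightarrow$ are the usual abbreviations.

A formula of either logic thus denotes a binary relation in each structure.
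Two formulas are \emph{equivalent}, written $\equiv$, if they denote the same
relation in every structure. A formula is \emph{(finitely) satisfiable} if it
denotes a nonempty relation in some (finite) structure.

\section{Equivalence of $\RL$ and $C^2$}
\label{sec:equiv}

We give a translation in each direction and check it against its correctness
criterion.

\subsection{From $C^2$ to $\RL$}

\begin{figure}[ht]
\[
\begin{array}{rcl@{\qquad\quad}rcl}
  \R(A(y)) &=& A & \R(A(x)) &=& \sw A\\[2pt]
  \R(r(x,y)) &=& r & \R(r(y,x)) &=& \sw r\\[2pt]
  \R(r(x,x)) &=& r' & \R(r(y,y)) &=& \sw(r')\\[2pt]
  \R(\varphi_1\land\varphi_2) &=& \R(\varphi_1)\land\R(\varphi_2) &
  \R(\lnot\varphi) &=& \lnot\R(\varphi)\\[2pt]
  \R(\ex{k}{y}\varphi) &=& \sw\card{k}\R(\varphi) &
  \R(\ex{k}{x}\varphi) &=& \card{k}\sw\R(\varphi)
\end{array}
\]
\caption{The Translation $\R$ from $C^2$ to $\RL$}
\label{fig:R}
\end{figure}

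\begin{lemma}\label{lem:R}
The translation in Figure~\ref{fig:R} satisfies $\R(\varphi)\equiv\varphi$ for
every $C^2$ formula $\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. At the pair $(a,b)$, the formulas $A$ and
$\sw A$ test $A$ on $b$ and on $a$, respectively. The formulas $r$, $\sw r$,
$r'$, $\sw(r')$ test $r$ on $(a,b)$, $(b,a)$, $(a,a)$, $(b,b)$. This settles
the atoms, and the cases $\land$ and $\lnot$ are immediate. For the
quantifiers, Figure~\ref{fig:rl} gives
\[
\begin{array}{rcccl}
  \sem{\sw\card{k}F}(a,b) &\iff& \sem{\card{k}F}(b,a)
     &\iff& |\{c\mid\sem{F}(a,c)\}|\geq k,\\[3pt]
  \sem{\card{k}\sw F}(a,b) &\iff& |\{c\mid\sem{\sw F}(b,c)\}|\geq k
     &\iff& |\{c\mid\sem{F}(c,b)\}|\geq k.
\end{array}
\]
When $F\equiv\varphi$, the conditions on the right are the definitions of
$\sem{\ex{k}{y}\varphi}(a,b)$ and $\sem{\ex{k}{x}\varphi}(a,b)$.
\end{proof}

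\subsection{From $\RL$ to $C^2$}

Figure~\ref{fig:C} defines $\C_{uv}$, where $(u,v)$ is $(x,y)$ or $(y,x)$. The
subscript names the variables that hold the first and the second position.

\begin{figure}[ht]
\[
\begin{array}{rcl}
  \C_{uv}(A) &=& A(v)\\[2pt]
  \C_{uv}(r) &=& r(u,v)\\[2pt]
  \C_{uv}(F_1\land F_2) &=& \C_{uv}(F_1)\land\C_{uv}(F_2)\\[2pt]
  \C_{uv}(\lnot F) &=& \lnot\C_{uv}(F)\\[2pt]
  \C_{uv}(\sw F) &=& \C_{vu}(F)\\[2pt]
  \C_{uv}(F') &=& \ex{1}{v}(u=v\land\C_{uv}(F))\\[2pt]
  \C_{uv}(\card{k}F) &=& \ex{k}{u}\C_{vu}(F)
\end{array}
\]
\caption{The Translation $\C$ from $\RL$ to $C^2$}
\label{fig:C}
\end{figure}

\begin{lemma}\label{lem:C}
For every $\RL$ formula $F$, the truth value of $\C_{uv}(F)$ under
$u\mapsto a$, $v\mapsto b$ is $\sem{F}(a,b)$. In particular,
$\C_{xy}(F)\equiv F$.
\end{lemma}

\begin{proof}
We use induction on $F$, for both choices of $(u,v)$ at once. Atoms, $\land$,
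and $\lnot$ are immediate. Three cases remain.
\begin{enumerate}
\item $\sw F$. Under $v\mapsto b$, $u\mapsto a$, the formula $\C_{vu}(F)$ has
  the value $\sem{F}(b,a)$.
\item $F'$. The only value of $v$ that satisfies $u=v$ is $a$, and for this
  value $\C_{uv}(F)$ evaluates to $\sem{F}(a,a)$.
\item $\card{k}F$. Under $v\mapsto b$, $u\mapsto c$, the formula $\C_{vu}(F)$
  has the value $\sem{F}(b,c)$. The quantifier over $u$ therefore counts the
  set $\{c\mid\sem{F}(b,c)\}$.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Summary.}
Each clause in Figures~\ref{fig:R} and~\ref{fig:C} translates each immediate
subformula once and adds a bounded number of symbols. Lemmas~\ref{lem:R}
and~\ref{lem:C} therefore prove the main theorem.

\begin{theorem}\label{thm:main}
$\RL$ and $C^2$ have the same expressive power. Every formula of either logic
can be translated in linear time into an equivalent formula of the other, over
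the same vocabulary.
\end{theorem}

The theorem covers sentences as well. A $C^2$ sentence translates to a formula
whose value does not depend on the pair, and any $\RL$ formula $F$ with this
property is equivalent to the sentence $\ex{1}{x}\ex{1}{y}\C_{xy}(F)$.

We now use the one external result of this paper: when the vocabulary is part
of the input, satisfiability and finite satisfiability for $C^2$ are decidable
\cite{GOR} and $\NEXP$-complete, whether thresholds are written in unary or in
binary. The upper bounds in this form are due to Pratt-Hartmann \cite{PH},
following \cite{PST}. The lower bounds hold even without counting; see
\cite{GKV}. Theorem~\ref{thm:main} transfers this result to $\RL$.

\begin{corollary}\label{cor:dec}
Satisfiability and finite satisfiability for $\RL$ are decidable. With the
vocabulary part of the input, both are $\NEXP$-complete under either encoding
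of thresholds.
\end{corollary}

\section{The Auxiliary Logics $D^2$ and $I^2$}
\label{sec:aux}

The proof of the main theorem is complete. Because the cycle in \cite{KR} also
yields statements about its two auxiliary logics, we prove these here. We
write $\true$ for the valid formula $\EQ'$, and $\false$ for its negation.

\subsection{From $D^2$ to $\RL$}

The logic $D^2$ has the grammar of $C^2$ with arbitrarily many variable names,
subject to the condition that the set $\FV(\psi)$ of free variables of each
subformula $\psi$ has at most two elements. It contains $C^2$.

\begin{proposition}\label{prop:D}
Let $\varphi$ be a $D^2$ formula, and let $u,v$ be distinct variables with
$\FV(\varphi)\subseteq\{u,v\}$. One can compute in polynomial time an $\RL$
formula $\R_{uv}(\varphi)$ of linear size whose value at $(a,b)$ is the value
of $\varphi$ under $u\mapsto a$, $v\mapsto b$.
\end{proposition}

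\begin{proof}
We use induction on $\varphi$. Atoms, $\land$, and $\lnot$ are translated as
in Figure~\ref{fig:R}, with $u,v$ in place of $x,y$. Let $\varphi$ be
$\ex{k}{w}\psi$, so that $\FV(\psi)\subseteq\{u,v,w\}$. We use the first case
that applies.
\begin{enumerate}
\item $w\neq v$ and $\FV(\psi)\subseteq\{v,w\}$. Take $\card{k}\R_{vw}(\psi)$.
  At $(a,b)$ it counts the $c$ for which $\psi$ holds under $v\mapsto b$,
  $w\mapsto c$.
\item $w\neq u$ and $\FV(\psi)\subseteq\{u,w\}$. Take
  $\sw\card{k}\R_{uw}(\psi)$. At $(a,b)$ it counts the $c$ for which $\psi$
  holds under $u\mapsto a$, $w\mapsto c$.
\item Otherwise $w\notin\{u,v\}$, since $w=u$ falls under the first case and
  $w=v$ under the second. As both cases fail, $u$ and $v$ are both free in
  $\psi$. Hence $w$ is not free in $\psi$. Take
  $\R_{uv}(\psi)\land\card{k}\true$ if $k\geq1$, and $\true$ if $k=0$.
\end{enumerate}
Each subformula is translated at most once, and each step adds a bounded
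number of symbols.
\end{proof}

\subsection{From $\RL$ to $I^2$}

The logic $I^2$ is built by $\land$, $\lnot$, and $\card{k}$ from atoms whose
arguments are the indices $\langle2\rangle$ and $\langle1\rangle$, which
denote the first and the second position. In our notation these atoms are the
\emph{basic} formulas
\[
  A,\quad \sw A,\quad r,\quad \sw r,\quad r',\quad \sw(r').
\]
We may therefore regard $I^2$ as the fragment of $\RL$ in which swap and prime
occur only within basic formulas.

\begin{proposition}\label{prop:I}
Let $F$ be an $\RL$ formula.
\begin{enumerate}
\item If in every structure $\sem{F}(a,b)$ is independent of $a$, then one can
  compute an $I^2$ formula equivalent to $F$.
\item For arbitrary $F$, one can compute in polynomial time an $I^2$ formula,
  with additional unary predicates, that is satisfiable over the same domains
  as $F$.
\end{enumerate}
\end{proposition}

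\begin{proof}
Replacing $F$ by $\R(\C_{xy}(F))$, we may assume that prime occurs only within
basic formulas. We use two facts from Figure~\ref{fig:rl}. First, $\sw$
commutes with $\land$ and $\lnot$, and $\sw\sw G\equiv G$. Second,
$\sem{\card{k}G}(a,b)$ is independent of $a$.

\emph{Part 1.} Call an $I^2$ formula of the form $\card{k}H$ a \emph{count}.
Call a formula \emph{flat} if it is a propositional combination of basic
formulas, counts, and formulas $\sw U$ with $U$ a count. Every $I^2$ formula
is flat. By the first fact, flat formulas are closed under $\sw$ up to
equivalence.

We claim that if $G$ is flat, then $\card{k}G$ is equivalent to an $I^2$
formula. We use induction on the number of formulas $\sw U$ in $G$, with $U$ a
count. If there are none, then $\card{k}G$ is in $I^2$. Otherwise choose one.
By the second fact, $\sem{\sw U}(b,c)=\sem{U}(c,b)=\sem{U}(a,b)$ for all
$a,b,c$. Hence
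\[
  \card{k}G \ \equiv\
  \bigl(U\land\card{k}G[\sw U:=\true]\bigr)\lor
  \bigl(\lnot U\land\card{k}G[\sw U:=\false]\bigr),
\]
and the induction hypothesis applies to both bodies on the right.

By structural induction, $F$ is now equivalent to a flat formula, and so is
$\sw F$. If $\sem{F}(a,b)$ is independent of $a$, then
$F\equiv\card{1}\sw F$, and the claim applies once more.

\emph{Part 2.} While $F$ contains a counting operator, choose an occurrence of
a subformula $\card{k}G$ such that $G$ contains none. Replace it by a fresh
unary predicate $P$, and record the formula
\[
  \lnot\card{1}\lnot(P\Leftrightarrow\card{k}G).
\]
By the second fact, the recorded formula says that $P$ and $\card{k}G$ denote
the same relation, and in each structure exactly one interpretation of $P$
makes it true. The conjunction of the final $F$ with all recorded formulas is
therefore satisfiable over the same domains as the original $F$. It has
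linearly many symbols, because each $G$ is removed from $F$ when it is
recorded. In this conjunction $\sw$ is applied only to formulas without
counting operators. By the first fact we can push every $\sw$ into the basic
formulas, which gives an $I^2$ formula.
\end{proof}

\paragraph{A note on two free variables.}
The hypothesis in Part~1 cannot be dropped. Consider
\[
  \varphi \ =\ (\ex{1}{y}f(x,y))\land(\ex{1}{x}f(y,x))
\]
on the domain $\{0,1,2,3\}$, with $f=\{(1,3),(2,3)\}$ and all other predicates
empty. The pairs $(0,2)$ and $(1,2)$ satisfy the same basic formulas. They
have the same second component, so they also satisfy the same counts, and
hence the same $I^2$ formulas. But $\varphi$ holds at $(1,2)$ and fails at
$(0,2)$. Since $\varphi$ denotes a symmetric relation, matching variables to
indices in the other order does not help.

The equivalence of $I^2$ with the other logics, as stated in \cite{KR}, thus
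needs the restriction on free variables, and a route through $I^2$ cannot
translate $\varphi$ as a whole. Theorem~\ref{thm:main} has no such
restriction; it gives $\R(\varphi)=(\sw\card{1}f)\land(\card{1}\sw\sw f)$.

\paragraph{Summary.}
By Theorem~\ref{thm:main} and Propositions~\ref{prop:D} and~\ref{prop:I}, the
logics $\RL$, $C^2$, and $D^2$ define the same binary relations, and all three
define the same sets and the same classes of structures as $I^2$. The
(finite) satisfiability problems of the four logics reduce to each other in
polynomial time, so Corollary~\ref{cor:dec} holds for all four.

\section{Related Work}
\label{sec:related}

The logic $\RL$ and its equivalence with $C^2$ are due to Kuncak and Rinard
\cite{KR}, who apply the result further in \cite{KR2}. The atomic clauses of
Figure~\ref{fig:R} are essentially those of their translation from $I^2$ to
$\RL$. Figure~\ref{fig:C} differs from their translation into $D^2$ in reusing
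two variables and in its clause for prime. The rule for vacuous quantifiers in
Proposition~\ref{prop:D} also appears in \cite{KR}.

The devices behind our translations are old. Quine \cite{Quine} eliminates
variables by combining quantification over one fixed position with operators
that permute positions. Swap and diagonal operators on pairs are standard in
two-dimensional modal logic \cite{Segerberg,MV}, and $\card{1}$ is the
modality of Kuhn's domino relation \cite{Kuhn}, which leads from $(a,b)$ to
$(b,c)$. Our clause for prime is Tarski's definition of substitution by a
quantifier and an equality \cite{HMT}. Alternating two variable names, as in
Figure~\ref{fig:C}, is the usual way to embed modal and description logics in
two-variable logic; see \cite{Borgida} and \cite[Lemma 5.29]{Tobies}.

Several other variable-free languages capture two-variable logics. The closest
is Borgida's description logic without composition and transitive closure
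\cite{Borgida}. As noted in \cite{KR}, it has a product operation that $\RL$
lacks, and it has no prime. For two-variable logic without counting, Lutz,
Sattler, and Wolter \cite{LSW} give an equally expressive modal logic, with an
exponential translation into it; Nakamura and Uezato \cite{NU} study a recent
variant. Jaakkola and Kuusisto \cite[Theorem 3.4]{JK} capture the sentences of
the same logic by an algebra with a swap operator, using disjunctive normal
form in the translation. The case distinction in Part~1 of
Proposition~\ref{prop:I} is the technique of \cite{EVW,LSW}, and Part~2 is
Scott's naming of subformulas \cite{Scott}, which \cite{KR} also uses. Neither
technique is needed for Theorem~\ref{thm:main}.

\section{Conclusions}

When formulas are read as binary relations, each quantifier of $C^2$ is a
composition of two operators of $\RL$, and each operator of $\RL$ costs at
most one quantifier of $C^2$. The two logics therefore translate into each
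other symbol by symbol. In particular, any $C^2$ specification can be written
in role logic with the same predicates and a constant-factor increase in size.

\end{document}
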